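# Schematic CF-GKAT: A Complete Equational Calculus for Control-Flow Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-GKAT models programs with `goto`, `break`, `continue`, `return` and indicator variables. Van Koevering, Silva, Zhang and Kappé axiomatized bisimilarity of concrete CF-GKAT programs, using a uniqueness rule with a guardedness condition. We extend completeness to *schemas*, whose metavariables stand for arbitrary program fragments. Each metavariable declares its non-local exits and marks each indicator of the schema as fresh, read-only or read-write. Our calculus is closed under instantiation, has no fixpoint rule and no guardedness condition, and derives every equation whose instances are all bisimilar. An equation is valid exactly when one generic instance holds, so validity is decidable in polynomial space. We also show that the earlier calculus has no substitution-stable proof of a simple unrolling law. Finally, with at least two indicator values, no effective calculus is complete for schemas with hypotheses.

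## 1 Introduction

A compiler applies a control-flow transformation to every program that matches a pattern. Its correctness is therefore a claim about infinitely many programs. CF-GKAT [2], which extends Guarded Kleene Algebra with Tests (GKAT) [4], can express such patterns even when they contain jumps and auxiliary flags. Van Koevering et al. [1] recently gave it a calculus that is sound and complete for bisimilarity.

Their completeness theorem concerns two *fixed* programs. To see why this matters, consider the law

$$\textbf{while true do } X \quad\equiv\quad \textbf{while true do } (X;X).$$

When $X$ is a primitive action, it can be proved with the Uniqueness rule of [1], because an action guards the recursion. When $X$ is `skip`, the law still holds, but that proof breaks down. We will see that every other proof in that calculus breaks down too.

The main case study of [1], a step of the Erosa–Hendren goto elimination algorithm [6], is a law of this kind. It is proved there by a long combination of algebraic and semantic arguments, and a decision procedure for such laws is left open. This raises three questions. (Q1) Is some calculus complete for transformation schemas? (Q2) Can Uniqueness and guardedness be avoided? (Q3) Is the correctness of a schema decidable?

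We answer all three positively, for schemas with the declarations described in the abstract. We provide:

1. A calculus that is closed under instantiation, and whose only rules with premises are those of equivalence and congruence (Q2), in Section 4.
2. A proof that it is complete for schemas (Q1), with a decision procedure (Q3), in Section 5. For concrete programs, this gives the completeness statement of [1] for a calculus without Uniqueness.
3. An extension of the decision procedure to fragments that define arbitrarily many labels, which reduces the Erosa–Hendren case to a four-line table, in Section 6.
4. Two impossibility results that mark the limits of the approach, in Section 7.

The extension in item 3 and the result on hypotheses assume at least two indicator values. Unlike those of [1], our proofs are not mechanized.

## 2 Overview

**Syntax.** We add *symbols* $X(\ell_1,\dots,\ell_n)$ to CF-GKAT. A symbol stands for a fragment that may jump to the listed labels. Its type says which indicators the fragment may use, and whether it may break out of or restart the enclosing loop.

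**Semantics.** An equation is *valid* when all well-typed instances are bisimilar. Replacing each symbol by one action does not test validity, since an action cannot jump or change an indicator. Our *generic instance* instead reveals everything the fragment can read, and then lets fresh tests choose how it exits and what it writes.

**Axiomatization.** We keep the loop-free laws of [1] and its structural rules for environments. We remove its three conditional rules about recursion. In their place come axioms that describe familiar compiler passes: lowering structured code to jumps, moving an assignment past a fragment, recognizing an empty infinite loop, and merging identical blocks.

**Completeness.** We lower both sides to flowcharts, move the indicator values into the labels, and remove silent jumps. If the generic instances are bisimilar, both flowcharts can then be merged into the same one.

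## 3 Semantics

### 3.1 Schemas

Fix finite sets $T$ of primitive tests, $Y$ of indicators and $I\neq\emptyset$ of values, and an infinite supply of labels. Tests $b,c$ are Boolean combinations of $t\in T$ and $x=i$. They are evaluated at an atom $\alpha\in\mathsf{At}=2^T$ and a valuation $\pi\in I^Y$.

A *symbol* $X$ has a type, consisting of sets $W_X\subseteq R_X\subseteq Y$, a set $J_X\subseteq\{\mathsf{brk},\mathsf{cont}\}$ and an arity $n_X$. Expressions are given by

$$e,f ::= b\mid X(\ell_1,\dots,\ell_{n_X})\mid x\leftarrow i\mid \mathtt{return}\mid\mathtt{break}\mid\mathtt{continue}\mid\mathtt{goto}\ \ell\mid e+_bf\mid e;f\mid e\lhd f\mid e^{(b)}.$$

Here $e+_bf$ is a conditional and $e^{(b)}$ is a while loop. The expression $e\lhd f$ runs $e$ as the remainder of an iteration of the loop $f$.

An expression *assigns* $x$ if it contains some $x\leftarrow i$ or a symbol with $x\in W_X$. It *mentions* $x$ if it contains some $x\leftarrow i$, some $x=i$, or a symbol with $x\in R_X$. The set $J(e)$ of escaping exits is $\{\mathsf{brk}\}$ for `break`, $\{\mathsf{cont}\}$ for `continue`, and $J_X$ for $X$. It is $J(e)\cup J(f)$ for $e;f$ and $e+_bf$, it is $J(f)$ for $e\lhd f$, and it is empty otherwise.

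An *environment* $E$ maps finitely many labels to expressions, their *bodies*. These labels are *bound* and all others are *free*. A *configuration* is a pair $(E,e)$. A symbol of type $(\emptyset,\emptyset,\emptyset,0)$ is an *action*. A configuration is *concrete* if all its symbols are actions; these are the configurations of [1].

We write $e[h]$ for the result of renaming labels by $h$. For $Z\subseteq Y$, we write $Z\leftarrow\pi$ for the sequence of assignments $x\leftarrow\pi(x)$ with $x\in Z$, and $Z=\pi$ for the corresponding conjunction of tests. Both are $1$ if $Z$ is empty. The valuation $\pi$ updated by $\rho\in I^Z$ is $\pi[\rho]$.

**Definition 3.1 (Instantiation).** An *instantiation* $\theta$ has a target signature with any tests and actions, indicators $Y'\supseteq Y$ and values $I$. It maps each $t\in T$ to a test that mentions no variable of $Y$. It maps each symbol $X$ to a concrete expression $\theta X$ such that:

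- $\theta X$ assigns no variable of $Y\setminus W_X$ and mentions none of $Y\setminus R_X$;
- $J(\theta X)\subseteq J_X$;
- its labels are among the placeholders $\#_1,\dots,\#_{n_X}$.

Applying $\theta$ replaces $t$ by $\theta t$, and $X(\ell_1,\dots,\ell_n)$ by $\theta X$ with $\ell_j$ for $\#_j$.

Instances may be silent, fail, return, diverge, or share indicators outside $Y$. Requiring the tests $\theta t$ to avoid $Y$ loses nothing, since an arbitrary test is a case distinction on $Y$ followed by such tests.

### 3.2 Operational Semantics

We recall the semantics of concrete configurations from [1]. The *results* are $\bot$, $\mathsf{ret}$, and the pairs $(\mathsf{acc},\pi)$, $(\mathsf{brk},\pi)$, $(\mathsf{cont},\pi)$ and $(\mathsf{jmp}\,\ell,\pi)$. Under an atom $\alpha$, a state $(e,\pi)$ either gives a result or performs an action and moves to a new state:

- A test accepts if it holds and gives $\bot$ otherwise. An assignment accepts with the updated valuation. An action is performed and leaves $1$. Each of the four jump statements gives its own result.
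- $e+_bf$ behaves as the selected branch.
- If $e$ performs $p$ and leaves $e'$, then $e;f$ and $e\lhd f$ perform $p$ and leave $e';f$ and $e'\lhd f$.
- If $e$ accepts, $e;f$ proceeds with $f$ under the same atom. The expression $e\lhd f$ does so if $e$ accepts or continues, and it accepts if $e$ breaks. All other results of $e$ are passed on.
- $e^{(b)}$ accepts if $b$ is false, and otherwise behaves as $e\lhd e^{(b)}$.

In an environment $E$, a jump to a bound label $\ell$ proceeds with $E(\ell)$ under the same atom. An infinite computation without an action gives $\bot$.

Unfolding a state under an atom yields a possibly infinite tree. Its leaves are results, and its inner nodes are actions with one child for each next atom. Two concrete configurations are *bisimilar*, written $\sim$, if they yield the same tree for every atom and initial valuation.

**Definition 3.2 (Validity).** The judgment $E\vdash e\equiv f\dashv F$ is *valid* if $(\theta E,\theta e)\sim(\theta F,\theta f)$ for every instantiation $\theta$.

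### 3.3 Continuation Semantics

For soundness we use continuations in the style of Strachey and Wadsworth [13]. The trees form a pointed cpo $D$, where $d\le d'$ if $d$ arises from $d'$ by replacing subtrees with $\bot$. A *continuation* is a map $\mathsf{At}\times I^Y\to D$. On continuations, $+_b$ denotes pointwise choice.

Let $\eta$ map labels to continuations, and let $A,B,C$ be continuations for accepting, breaking and continuing. For concrete $e$ we define $⟦e⟧_\eta(A,B,C)$ as follows, omitting arguments that do not change:

$$\begin{aligned}
&⟦b⟧=A+_b\bot, \qquad ⟦\mathtt{return}⟧=\mathsf{ret},\qquad ⟦\mathtt{break}⟧=B,\qquad ⟦\mathtt{continue}⟧=C,\\
&⟦\mathtt{goto}\ \ell⟧=\eta(\ell),\qquad ⟦x\leftarrow i⟧(\alpha,\pi)=A(\alpha,\pi[x\leftarrow i]),\qquad ⟦p⟧(\alpha,\pi)=(p,\ \alpha'\mapsto A(\alpha',\pi)),\\
&⟦e+_bf⟧=⟦e⟧+_b⟦f⟧,\qquad ⟦e;f⟧=⟦e⟧(⟦f⟧,B,C),\qquad ⟦e\lhd f⟧=⟦e⟧(⟦f⟧,A,⟦f⟧),\\
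&⟦e^{(b)}⟧=\mu\kappa.\ ⟦e⟧(\kappa,A,\kappa)+_bA.
\end{aligned}$$

All clauses are continuous. The *standard* continuations $A_0,B_0,C_0$ send $(\alpha,\pi)$ to $(\mathsf{acc},\pi)$, $(\mathsf{brk},\pi)$ and $(\mathsf{cont},\pi)$. Let $\eta_E$ be the least solution of $\eta(\ell)=⟦E(\ell)⟧_\eta(A_0,B_0,C_0)$ for bound $\ell$, with $\eta(\ell)(\alpha,\pi)=(\mathsf{jmp}\,\ell,\pi)$ for free $\ell$.

**Lemma 3.3.** The tree of $(e,\pi)$ in $E$ under $\alpha$ is $⟦e⟧_{\eta_E}(A_0,B_0,C_0)(\alpha,\pi)$.

*Proof.* We first show that $⟦e⟧_\eta(A,B,C)(\alpha,\pi)$ follows the step of $(e,\pi)$ in the empty environment, in this sense:

- For the results $\bot$ and $\mathsf{ret}$, it is that result.
- For any other result, with valuation $\pi'$, it is the value at $(\alpha,\pi')$ of the matching one of $A,B,C,\eta(\ell)$.
- For an action $p$ leading to $(e',\pi')$, it is $(p,\ \alpha'\mapsto⟦e'⟧_\eta(A,B,C)(\alpha',\pi'))$.

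We use induction on $e$. All cases except the loop follow directly from the clauses. For a loop, let $\pi=\pi_0,\pi_1,\dots$ be the valuations at the start of successive silent iterations. If this sequence is finite, unfold the fixpoint that many times and apply the hypothesis for the body. If it is infinite, the Kleene approximants satisfy $\kappa_{n+1}(\alpha,\pi_i)=\kappa_n(\alpha,\pi_{i+1})$. They are therefore all $\bot$ at these points, as required.

The same distinction applies to finite and infinite chains of jumps, using the approximants of $\eta_E$. Hence the denotation satisfies the equations that define the unfolding, and these have only one solution. ∎

## 4 Axiomatization

We write $e\equiv_Ef$ for $E\vdash e\equiv f\dashv E$, and omit $E$ when it is empty. Derivability is the least equivalence relation on configurations that is closed under the rules below.

### 4.1 Inherited Rules

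The following *local axioms* are axioms or derived laws of [1].

**Choice.**
$$e+_be\equiv e,\qquad e+_bf\equiv f+_{\neg b}e,\qquad (e+_bf)+_cg\equiv e+_{b\wedge c}(f+_cg),$$
$$e+_bf\equiv b;e+_bf,\qquad (e+_bf);g\equiv e;g+_bf;g.$$

**Sequencing.** The operation $;$ is associative with unit $1$, and $b;c\equiv b\wedge c$. Also $j;e\equiv j$ when $j$ is $0$, `return`, `break`, `continue` or a `goto`.

**Loop sequencing.** We have $j\lhd e\equiv j$ when $j$ is $0$, `return` or a `goto`, and
$$\mathtt{break}\lhd e\equiv1,\qquad \mathtt{continue}\lhd e\equiv e,$$
$$(x\leftarrow i;e)\lhd f\equiv x\leftarrow i;(e\lhd f),\qquad (e+_bf)\lhd g\equiv e\lhd g+_bf\lhd g.$$

**Indicators.** Assignments to distinct variables commute, and
$$x\leftarrow i;x=i\equiv x\leftarrow i,\qquad x=i;x\leftarrow i\equiv x=i,\qquad x\leftarrow i;x\leftarrow i'\equiv x\leftarrow i',$$
$$x\leftarrow i;0\equiv0,\qquad x\leftarrow i;\mathtt{return}\equiv\mathtt{return},$$
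$$x\leftarrow i;(e+_bf)\equiv x\leftarrow i;e+_bx\leftarrow i;f\quad\text{if $b$ does not mention $x$.}$$

We also keep the following structural rules.

- **Congruence.** In the empty environment, $\equiv$ is a congruence, and a test may be replaced by one with the same Boolean semantics. Every $\equiv_E$ is preserved by $g;(-)$ and by $+_b$.
- **Weaken.** If $e\equiv_Ef$ and $\ell$ is not bound in $E$, then $e\equiv_{E,\ell=g}f$.
- **Replace.** If $g\equiv_Eg'$ and $\ell$ is not bound in $E$, then $E,\ell=g\vdash e\equiv e\dashv E,\ell=g'$.
- **Drop.** $E,F\vdash e\equiv e\dashv E$ if no label bound in $F$ is bound in $E$ or occurs in $E$ or $e$.
- **Unfold.** $\mathtt{goto}\ \ell\equiv_EE(\ell)$ for bound $\ell$.

Weaken and Replace are the congruence rules for environments.

### 4.2 New Axioms

For labels $u,v,w$, define

$$e\langle u,v,w\rangle:=((e;\mathtt{goto}\ u)\lhd\mathtt{goto}\ w);\mathtt{goto}\ v.$$

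This runs $e$ and jumps to $u$, $v$ or $w$ when $e$ accepts, breaks or continues. Five axioms lower structured code to jumps.

| Name | Axiom | Condition |
|---|---|---|
| Exit | $e\equiv_Ee\langle u,v,w\rangle$ | $E(u)=1$, $E(v)=\mathtt{break}$, $E(w)=\mathtt{continue}$ |
| Seq | $(e;f)\langle u,v,w\rangle\equiv_Ee\langle k,v,w\rangle$ | $E(k)=f\langle u,v,w\rangle$ |
| Body | $(e\lhd f)\langle u,v,w\rangle\equiv_Ee\langle k,u,k\rangle$ | $E(k)=f\langle u,v,w\rangle$ |
| Loop | $e^{(b)}\langle u,v,w\rangle\equiv_E\mathtt{goto}\ k$ | $E(k)=e\langle k,u,k\rangle+_b\mathtt{goto}\ u$, $k\ne u$, $k$ not in $e$ |
| Unused | $e\langle u,v,w\rangle\equiv e\langle u,v',w'\rangle$ | $v=v'$ if $\mathsf{brk}\in J(e)$, and $w=w'$ if $\mathsf{cont}\in J(e)$ |

Three more axioms act on the resulting flowcharts.

**Sink.** Let $g=e\langle u,v,w\rangle$, $Z'\subseteq Z\subseteq Y$ and $\rho\in I^Z$. Suppose that $e$ assigns no variable of $Z$ and mentions none of $Z\setminus Z'$. Suppose also that $E(h\ell)=Z\leftarrow\rho;\mathtt{goto}\ \ell$ for every label $\ell$ in $g$. Then
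$$Z\leftarrow\rho;\,g\ \equiv_E\ Z'\leftarrow\rho;\,g[h].$$

**Spin.** If $b$ mentions no variable of $Z$, then
$$E,\ \ell=(Z\leftarrow\rho;\mathtt{goto}\ \ell)+_bg\ \vdash e\equiv e\dashv\ E,\ \ell=0+_bg.$$

**Merge.** Let $h:\mathrm{dom}\,E\to\mathrm{dom}\,F$, extended by the identity on all other labels. Suppose that $F(h\ell)$ is syntactically $E(\ell)[h]$ for all $\ell\in\mathrm{dom}\,E$, and that no label occurring free in $(E,e)$ is bound in $F$. Then
$$E\vdash e\equiv e[h]\dashv F.$$

Merge is label renaming without the requirement of injectivity. It is a form of the commutative identity of iteration theories [7, 8]. For example, it collapses $k_1=p;\mathtt{goto}\ k_2,\ k_2=p;\mathtt{goto}\ k_1$ to $k=p;\mathtt{goto}\ k$, which is the essential step in the law from the introduction.

### 4.3 Soundness

**Lemma 4.1.** Applying an instantiation to every line of a derivation gives a derivation.

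*Proof.* Instantiation commutes with all operators and with renaming of labels, and it preserves Boolean equivalence. It does not enlarge the set of labels of an expression, the set $J(e)$, or the sets of variables of $Y$ that are assigned or mentioned. Hence every side condition is preserved. ∎

**Theorem 4.2 (Soundness).** Every derivable judgment is valid.

*Proof.* By Lemma 4.1, it suffices to show that concrete derivations preserve bisimilarity. For the inherited rules, this is shown rule by rule in the proof of [1, Theorem 4.5]. For the new axioms we use Lemma 3.3, writing $\eta$ for $\eta_E$. The clauses give
$$⟦e\langle u,v,w\rangle⟧_\eta(A,B,C)=⟦e⟧_\eta(\eta u,\eta v,\eta w).$$

*Exit, Seq* and *Body* follow by substituting the defining equations of $\eta$.

*Unused* holds because, by induction on $e$, $⟦e⟧$ does not depend on $B$ if $\mathsf{brk}\notin J(e)$, nor on $C$ if $\mathsf{cont}\notin J(e)$.

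*Loop.* By Bekić's lemma, each component of a least solution is the least solution of its own equation when the other components are held fixed. As $k\ne u$ and $k$ is not in $e$, this gives $\eta k=\mu\kappa.\,⟦e⟧_\eta(\kappa,\eta u,\kappa)+_b\eta u$. That is the denotation of the left side.

*Sink.* Write $\kappa\approx\kappa'$ if $\kappa(\alpha,\nu[\rho])=\kappa'(\alpha,\nu)$ for all $\alpha$ and all $\nu$ that agree with $\rho$ on $Z'$. This relation holds of $\bot$ and is closed under suprema of chains. The tests in $e$ do not distinguish $\nu$ from $\nu[\rho]$. The assignments in $e$ leave $Z$ alone, so they commute with the update by $\rho$. By induction, $⟦e⟧$ therefore maps related arguments to related values. The condition on $E$ gives $\eta\ell\approx\eta(h\ell)$ for every label in $g$, so $⟦g⟧\approx⟦g[h]⟧$. Evaluating this at $\nu=\pi[\rho|_{Z'}]$ gives the axiom at $\pi$.

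*Spin.* The assignment preserves $b$. By induction on $n$, the $n$-th approximants of the two environments are equal, and their $\ell$-component is $\bot$ wherever $b$ holds.

*Merge.* By induction on $n$, the approximants satisfy $\eta^n_E(\ell)=\eta^n_F(h\ell)$ for every label that is bound or occurs in $(E,e)$. Hence $⟦e⟧_{\eta_E}=⟦e[h]⟧_{\eta_F}$. ∎

## 5 Completeness

The proof has three steps. We first lower a configuration to a flowchart, then bring it into a normal form, and finally merge the normal forms of the two sides. Placing valuations in labels follows the goto normal form of [1]. The difference is that we must do so without Uniqueness, and across symbols that read and write indicators.

We use two moves throughout. To *add* bindings for fresh labels is to apply Drop backwards. To *edit* the body of $\ell$ is to apply Replace, using an equation derived without the binding of $\ell$. Local axioms are available in every environment by Weaken.

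### 5.1 Flat Form

Let $c_1,\dots,c_n$ be disjoint tests whose disjunction is $1$. We write $\bigoplus_ie_i$ for $e_1+_{c_1}(e_2+_{c_2}(\cdots e_n))$, always in a fixed order. Sums over $\alpha\in\mathsf{At}$ use the tests $\alpha$, and sums over $\tau\in I^Z$ use the tests $Z=\tau$. The next facts are standard [1, 4]; we check that our axioms suffice for them.

**Lemma 5.1.**

1. $e+_b0\equiv b;e$. If $c$ implies $b$, then $c;(e+_bf)\equiv c;e$. If $c$ implies $\neg b$, then $c;(e+_bf)\equiv c;f$.
2. If $\bigvee_ic_i$ is $1$ and $c_i;e\equiv_Ec_i;f$ for all $i$, then $e\equiv_Ef$.
3. Sequences of assignments with the same net assignment are provably equal. An assignment to $x$ commutes with tests that do not mention $x$. Moreover, $Z\leftarrow\tau\equiv Z\leftarrow\tau;Z=\tau$ and $Z=\tau\equiv Z=\tau;Z\leftarrow\tau$.
4. $e\equiv\bigoplus_{\tau\in I^Z}Z\leftarrow\tau;e$.

*Proof.* (1) We have $b;e\equiv b;e+_b\neg b;b;e\equiv e+_b0$. Hence
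$$b;(e+_bf)\equiv(e+_bf)+_b0\equiv e+_b(f+_b0)\equiv e+_b\neg b;b;f\equiv b;e.$$
Now prefix by $c$, and exchange the branches for the last claim.

(2) Use induction and $(b\vee c);e\equiv b;e+_b\neg b;c;e$.

(3) For commutation, distribute $x\leftarrow i$ over $b\equiv1+_b0$. The other claims follow from the indicator axioms, one variable at a time.

(4) Apply (2) with the tests $Z=\tau$, and then (1) and (3). ∎

The *exits* of a symbol are $\mathrm{Ex}(X)=\{\mathsf{acc}\}\cup J_X\cup\{1,\dots,n_X\}$. For a map $d$ from $\mathrm{Ex}(X)$ to labels, put
$$X[d]:=X(d1,\dots,dn_X)\langle d(\mathsf{acc}),d(\mathsf{brk}),d(\mathsf{cont})\rangle,$$
where $d(\mathsf{acc})$ is used in place of an exit that $X$ lacks. An expression is *silent* if it is built from $0$, $1$ and the four jump statements by $+_b$ and by prefixing assignments.

**Lemma 5.2 (Flat Form).** Every configuration is provably equal to one of the form $(E,\mathtt{goto}\ \ell_0)$, where $\ell_0$ is bound and every body is silent or of the form $X[d]$.

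*Proof.* Add a label $\ell_0$ whose body is the main expression, and use Unfold. Add labels $u_0=1$, $v_0=\mathtt{break}$ and $w_0=\mathtt{continue}$. By Exit, edit every other body $g$ to $g\langle u_0,v_0,w_0\rangle$, and call these bindings *pending*. Process a pending binding $\ell=g\langle u,v,w\rangle$ according to the shape of $g$.

- If $g$ is $e;f$ or $e\lhd f$, add $k=f\langle u,v,w\rangle$ and edit $\ell$ by Seq or Body. Both bindings are pending.
- If $g=e+_bf$, add pending bindings $k=e\langle u,v,w\rangle$ and $k'=f\langle u,v,w\rangle$. By distributivity and Unfold, edit $\ell$ to $\mathtt{goto}\ k+_b\mathtt{goto}\ k'$.
- If $g=e^{(b)}$, add $k=e\langle k,u,k\rangle+_b\mathtt{goto}\ u$ and edit $\ell$ to $\mathtt{goto}\ k$ by Loop. Then add the pending binding $k'=e\langle k,u,k\rangle$, and edit $k$ to $\mathtt{goto}\ k'+_b\mathtt{goto}\ u$.
- If $g$ is a symbol, Unused brings the body into the form $X[d]$.
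- Otherwise the local axioms make the body silent. A test becomes $\mathtt{goto}\ u+_b0$, and an assignment becomes $x\leftarrow i;\mathtt{goto}\ u$. The statements `break` and `continue` become $\mathtt{goto}\ v$ and $\mathtt{goto}\ w$, while `return` and `goto` stay as they are.

The total size of the pending expressions $g$ decreases at each step, so the process terminates. ∎

### 5.2 A Normal Form

Fix a valuation $\pi_0$, and put $\mathrm{go}\,s:=Y\leftarrow\pi_0;\mathtt{goto}\ s$. This jump erases the indicator state.

An *output* is $0$, `return`, or $Y\leftarrow\pi$ followed by $1$, `break`, `continue` or a jump to a free label. Outputs correspond one-to-one to the results that can occur at a leaf. A *call* is an expression $Y\leftarrow\pi_0[\rho];X[d]$ with $\rho\in I^{R_X}$. Outputs, calls and the expressions $\mathrm{go}\,s$ all absorb preceding assignments: each such $r$ satisfies $Y\leftarrow\pi;r\equiv r$.

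**Definition 5.3.** A configuration is *normal* if its bound labels split into *states* and *dispatchers* such that:

- the main expression is $\bigoplus_{\pi\in I^Y}\mathrm{go}\,s_\pi$, where the $s_\pi$ are states;
- each state $s$ has a body $\bigoplus_{\alpha\in\mathsf{At}}r_{s,\alpha}$, where each $r_{s,\alpha}$ is an output or a call;
- each dispatcher has a body $\bigoplus_{\tau\in I^W}\mathrm{go}\,s_\tau$ for some $W\subseteq Y$ and states $s_\tau$;
- in a call of $X[d]$, each $d(j)$ is a dispatcher with $W=W_X$.

**Theorem 5.4 (Normal Form).** Every configuration is provably equal to a normal one with no new symbols.

*Proof.* Start from a flat form $(E,\mathtt{goto}\ \ell_0)$, and call its bound and free labels *old*.

*Step 1: introduce states.* For every old label $k$ and every valuation $\pi$, add a fresh label $[k,\pi]$. Its body is $Y\leftarrow\pi;E(k)$ if $k$ is bound, and $Y\leftarrow\pi;\mathtt{goto}\ k$ if $k$ is free.

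For bound $k$, Lemma 5.1 and unfolding of the labels $[k,\pi]$ give
$$E(k)\equiv\bigoplus_\pi Y\leftarrow\pi_0;Y\leftarrow\pi;E(k)\equiv\bigoplus_\pi\mathrm{go}[k,\pi].$$
This does not use the binding of $k$, so we may edit $k$ to the last expression. After doing so for every bound $k$, we have
$$Y\leftarrow\pi;\mathtt{goto}\ k\ \equiv\ \mathrm{go}[k,\pi]\tag{1}$$
for all old $k$. If $k$ is bound, (1) follows by unfolding $k$ and selecting the summand for $\pi$. If $k$ is free, it follows by unfolding $[k,\pi]$. Thus (1) never uses the binding of a label $[\ell,\pi']$ with $\ell$ bound, and it is available when we edit such labels.

*Step 2: normalize the bodies.* Consider $[\ell,\pi]$ with $\ell$ bound.

Suppose $E(\ell)$ is silent. Once $\alpha$ and $\pi$ are fixed, Lemma 5.1 decides each test in it. By induction on $E(\ell)$,
$$\alpha;Y\leftarrow\pi;E(\ell)\equiv\alpha;Y\leftarrow\pi';j$$
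for some $\pi'$, where $j$ is $0$, $1$ or a jump statement. If $j$ is a `goto`, we apply (1). Otherwise $Y\leftarrow\pi';j$ is equal to an output. By case analysis on $\alpha$, we may edit the body to $\bigoplus_\alpha r_\alpha$, where each $r_\alpha$ is an output or some $\mathrm{go}[k,\pi']$.

Suppose instead that $E(\ell)=X[d]$. Put $W=W_X$, $Z=Y\setminus W$ and $Z'=R_X\setminus W$. For each $k$ in the image of $d$, add a fresh label $hk$ with body $Z\leftarrow\pi;\mathtt{goto}\ k$. Using Sink in the second step,
$$\begin{aligned}
Y\leftarrow\pi;X[d]&\equiv Y\leftarrow\pi_0;\ W\leftarrow\pi;\ Z\leftarrow\pi;\ X[d]\\
&\equiv Y\leftarrow\pi_0;\ W\leftarrow\pi;\ Z'\leftarrow\pi;\ X[h\circ d]\\
&\equiv Y\leftarrow\pi_0[\pi|_{R_X}];\ X[h\circ d].
\end{aligned}$$
We edit $[\ell,\pi]$ to this call. Then we edit each $hk$ to a dispatcher, using Lemma 5.1(4) and (1):
$$Z\leftarrow\pi;\mathtt{goto}\ k\ \equiv\bigoplus_{\tau\in I^W}Y\leftarrow\pi[\tau];\mathtt{goto}\ k\ \equiv\bigoplus_{\tau\in I^W}\mathrm{go}[k,\pi[\tau]].$$

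For free $k$, the body of $[k,\pi]$ is already an output. By idempotence, a single output or call can be written as a sum over atoms. Finally, unfold the main expression to $\bigoplus_\pi\mathrm{go}[\ell_0,\pi]$. The old bound labels are now unreachable, and we drop them. The configuration is normal, except that some branches $r_{s,\alpha}$ have the form $\mathrm{go}\,s'$.

*Step 3: remove silent jumps.* Treat the states $s$ one at a time.

Let $c$ be the disjunction of the atoms $\alpha$ with $r_{s,\alpha}=\mathrm{go}\,s$. Let $g$ be the body of $s$ with those branches replaced by $0$. By case analysis the body equals $\mathrm{go}\,s+_cg$. As $c$ mentions no indicator, Spin turns it into $0+_cg$, which equals $g$.

Next, in every other state, replace each branch $\mathrm{go}\,s$ at an atom $\alpha$ by $r_{s,\alpha}$. This edit is justified by unfolding $s$:
$$\alpha;\mathrm{go}\,s\equiv\alpha;Y\leftarrow\pi_0;r_{s,\alpha}\equiv\alpha;r_{s,\alpha}.$$
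Now no branch is $\mathrm{go}\,s$. Later rounds only insert $0$ or copy existing branches, so none reappears. When all states have been treated, the configuration is normal. ∎

### 5.3 The Generic Instance

An *outcome* of $X$ is a pair $(j,\tau)\in\mathrm{Ex}(X)\times I^{W_X}$. For each symbol $X$ in the given judgment, choose distinct fresh actions $p_{X,\rho}$ for $\rho\in I^{R_X}$. Choose also satisfiable tests $c_{j,\tau}$, one for each outcome, that partition $1$ and use only fresh primitive tests. The *generic instantiation* $\gamma$ fixes $T$ and sets

$$\gamma X=\Big(\bigoplus_{\rho\in I^{R_X}}p_{X,\rho}\Big);\ \bigoplus_{(j,\tau)}W_X\leftarrow\tau;\ \mathrm{exit}_j.$$

The second sum uses the tests $c_{j,\tau}$. The statement $\mathrm{exit}_j$ is $1$, `break`, `continue` or $\mathtt{goto}\ \#_j$, according to $j$. An action has one input and one outcome, and for it we simply take $\gamma p=p_{p,\emptyset}=p$.

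**Theorem 5.5 (Completeness).** For configurations $(E,e)$ and $(F,f)$ as in Section 3.1, the following are equivalent:

1. $E\vdash e\equiv f\dashv F$ is derivable;
2. $E\vdash e\equiv f\dashv F$ is valid;
3. $(\gamma E,\gamma e)\sim(\gamma F,\gamma f)$.

*Proof.* Theorem 4.2 gives (1)⇒(2), and (2)⇒(3) holds because $\gamma$ is an instantiation. Assume (3). By Theorem 5.4 and soundness, we may assume that both configurations are normal.

For a state $s$ of either configuration, let $\beta(s)$ be the denotation of $\mathrm{go}\,s$ in the generic instance of that configuration. It does not depend on the valuation, so we regard it as a function of an atom $\alpha'$ of the extended signature. Let $\alpha$ be the restriction of $\alpha'$ to $T$.

- If $r_{s,\alpha}$ is an output, then $\beta(s)(\alpha')$ is the corresponding result.
- If $r_{s,\alpha}$ is the call $Y\leftarrow\pi_0[\rho];X[d]$, let $\mathrm{go}\,s_{j,\tau}$ be the summand for $\tau$ in the dispatcher $d(j)$. Then
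$$\beta(s)(\alpha')=\big(p_{X,\rho},\ \alpha''\mapsto\beta(s_{j,\tau})(\alpha'')\big),$$
where $(j,\tau)$ is the outcome whose test $\alpha''$ satisfies.

In particular, $\beta(s)(\alpha')$ depends only on $\alpha$.

Now suppose $\beta(s)=\beta(s')$, and fix $\alpha$. Then $r_{s,\alpha}$ and $r_{s',\alpha}$ are either the same output, or calls with the same $X$ and $\rho$. In the second case, fix an outcome $(j,\tau)$. Every atom over $T$ extends to some $\alpha''$ that satisfies $c_{j,\tau}$. At this $\alpha''$ the functions $\beta(s_{j,\tau})$ and $\beta(s'_{j,\tau})$ agree. Since they ignore the fresh tests,
$$\beta(s_{j,\tau})=\beta(s'_{j,\tau}).\tag{2}$$

We define renamings $h$ of $\mathrm{dom}\,E$ and $h'$ of $\mathrm{dom}\,F$ into a common set of fresh labels. A state $s$ goes to a label that depends only on $\beta(s)$ and determines it. A dispatcher goes to a label that depends only on its body after renaming the states, and determines that body. The labels used for states and for dispatchers are disjoint.

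Two dispatchers with the same image have the same renamed body by construction. So do two states with the same image. Indeed, corresponding outputs are equal and contain only free labels, which are not renamed. Corresponding calls have the same $X$ and $\rho$, and by (2) their dispatchers have the same images. This holds within each configuration and across the two. Hence
$$Q(h\ell):=E(\ell)[h],\qquad Q(h'\ell):=F(\ell)[h']$$
defines an environment $Q$.

Merge now gives $E\vdash e\equiv e[h]\dashv Q$ and $F\vdash f\equiv f[h']\dashv Q$. Write $e=\bigoplus_\pi\mathrm{go}\,s_\pi$ and $f=\bigoplus_\pi\mathrm{go}\,s'_\pi$. Assumption (3) says that $\beta(s_\pi)=\beta(s'_\pi)$ for all $\pi$. So $e[h]$ and $f[h']$ are the same expression, and (1) follows by transitivity. ∎

On concrete configurations $\gamma$ is the identity. The theorem then says that derivability coincides with bisimilarity, which is the conclusion of [1, Theorems 4.5 and 5.12] for our calculus.

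**Corollary 5.6.** Validity is decidable in polynomial space, and in polynomial time for fixed $T$, $Y$ and $I$. It is PSPACE-complete when $Y$ is part of the input and $|I|\ge2$.

*Proof.* Flat forms can be computed in polynomial time. Given a label, a valuation and an atom over $T$, we can run a flat form to its next result or symbol in polynomial space, using a counter to detect silent cycles. At a symbol $X$ we record $X$ and the values of $R_X$.

The generic instances differ exactly when some initial valuation and some finite sequence of atoms and outcomes lead the two runs to different results or records. This is a reachability problem whose vertices have polynomial size, so it is in PSPACE. For fixed $T,Y,I$, the whole graph has polynomial size.

For hardness, a loop over polynomially many indicators can simulate a deterministic linear-bounded automaton on a given input, without performing any action. Let it return on acceptance and fail on rejection. It equals $0$ exactly when the automaton does not accept. ∎

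## 6 Case Studies

### 6.1 Fragments That Define Labels

A fragment in a real transformation may define any number of labels, and other fragments may jump to them. We show that one label per fragment is enough.

We recall programs from [1]. A *program* $P$ is an expression that may contain statements $\mathtt{label}\ k$, each at most once. It denotes the configuration $(\sigma(P),P_-)$, where $P_-$ replaces each label statement by $1$. The body $\sigma(P)_k$ is built outwards from $\mathtt{label}\ k$, starting with $1$. On leaving the left operand of $e;f$ or $e\lhd f$, we append $;f_-$ or $\lhd f_-$. On leaving the body of $e^{(b)}$, we append $\lhd(e^{(b)})_-$.

Let $P$ and $Q$ be programs in which holes $H_1,\dots,H_m$ occur once each. Each hole has sets $W_i\subseteq R_i\subseteq Y$ and $J_i$, and we fix a finite set $\Lambda$ of public labels. A *filling* is an instantiation together with concrete programs $g_i$ for the holes, such that:

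- $g_i$ obeys the constraints of Definition 3.1 for $R_i$, $W_i$ and $J_i$;
- the sets $\Lambda_i$ of labels defined in the $g_i$ are disjoint from each other, from $\Lambda$, and from the labels of $P$ and $Q$;
- the $g_i$ jump only to labels in $\Lambda\cup\Lambda_1\cup\dots\cup\Lambda_m$.

Choose fresh labels $\lambda_1,\dots,\lambda_m$, and let $\vec\ell$ list them together with $\Lambda$. Obtain $P^\circ$ and $Q^\circ$ by replacing each $H_i$ with
$$X_i(\vec\ell)+_1(\mathtt{label}\ \lambda_i;X_i'(\vec\ell)),$$
where the fresh symbols $X_i$ and $X_i'$ have the type of the hole. Normal entry runs $X_i$, and entry by a jump runs $X'_i$.

**Theorem 6.1.** Suppose $|I|\geq2$. Then $P$ and $Q$ are bisimilar under all fillings if and only if the equation between $P^\circ$ and $Q^\circ$ is valid.

*Proof.* The generic instances of $P^\circ$ and $Q^\circ$ arise from a filling. So Theorem 5.5 gives the forward direction.

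Conversely, take a filling. Add a block $z$ of fresh indicators that can store the name of any label in $\bigcup_j\Lambda_j$. Let $g^*$ be $g$ with each $\mathtt{goto}\ k$, for $k\in\Lambda_j$, replaced by $z\leftarrow k;\mathtt{goto}\ \lambda_j$. Instantiate $X_i$ by $((g_i)_-)^*$. Instantiate $X_i'$ by a case distinction that runs $(\sigma(g_i)_k)^*$ when $z$ stores $k\in\Lambda_i$, and fails otherwise. In both, the labels $\vec\ell$ are written as placeholders. This respects the types, because $J(\sigma(g)_k)\subseteq J(g)$ by induction on $g$.

The code that $\sigma$ appends outside a hole depends only on the position of the hole. It is therefore the same for $\lambda_i$ as for every $k\in\Lambda_i$, up to the replacement of the holes. It follows that the instance of $P^\circ$ and the filled program $P$ execute corresponding statements in the same order. The exception is a jump to $k\in\Lambda_j$, which the former performs by storing $k$, jumping to $\lambda_j$ and testing $z$. These finitely many steps are silent, and $z$ is read nowhere else.

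Hence erasing $z$ from the leaves of the trees of the instance gives the trees of the filled $P$. The same holds for $Q$. The two instances are bisimilar by validity, so the filled programs are too. ∎

### 6.2 The Erosa–Hendren Loop Case

The transformation verified in [1] moves a `goto` into a loop:

$$\begin{aligned}
P={}&(\mathtt{goto}\ \ell+_c1);\ H_1;\ (H_2;\mathtt{label}\ \ell;H_3)^{(b)};\ \mathtt{return},\\
Q={}&(x\leftarrow1+_cx\leftarrow0);\ (H_1+_{x=0}1);\\
&\big((\mathtt{goto}\ \ell+_{x=1}1);H_2;\mathtt{label}\ \ell;x\leftarrow0;H_3\big)^{(b\vee x=1)};\ \mathtt{return}.
\end{aligned}$$

Take $Y=\{x\}$, $b,c\in T$ and $\Lambda=\{\ell\}$. All $R_i$ and $W_i$ are empty, $J_1=\emptyset$, and $J_2=J_3=\{\mathsf{brk},\mathsf{cont}\}$.

Both $P^\circ$ and $Q^\circ$ first call $X_3$ if $c$ holds, and $X_1$ otherwise. In $Q^\circ$ we have $x=0$ at every call. After a call of $X_i$ or $X_i'$, both programs proceed as follows.

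| Exit | Next step |
|---|---|
| jump to $\lambda_j$ | call $X_j'$ |
| jump to $\ell$, or accept with $i=2$ | call $X_3$ |
| continue, or accept with $i\in\{1,3\}$ | call $X_2$ if $b$ holds, otherwise return |
| break | return |

The generic instances are therefore bisimilar. By Theorems 5.5 and 6.1, the schema is derivable and the transformation is correct under every filling. The same check explains the condition $J_1=\emptyset$: a `break` in $H_1$ would expose the value of $x$.

## 7 Limits

### 7.1 Uniqueness Does Not Give Schematic Proofs

The calculus of [1, Figure 6] has three conditional rules about recursion.

- **L11.** From $(c\wedge b;e)\lhd\neg(c\wedge b)\equiv0$, infer $e^{(b)}\equiv(\neg c;e)^{(b)}$.
- **C6.** From $\neg b;f;b\equiv_E0$, infer that a further binding $\ell=g+_bf;\mathtt{goto}\ \ell$ may be replaced by $\ell=b;g$.
- **Uniqueness.** Suppose $E$ and $F$ have the same domain, and $\mathtt{goto}\ \ell\equiv_FE(\ell)$ for all bound $\ell$. Suppose $E$ is *guarded*, meaning that no body can jump to a bound label before performing an action. Then infer $F\vdash e\equiv e\dashv E$.

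The next proof adapts the classical argument from cycles of prime length [10, 11].

**Theorem 7.1.** Let $p$ be an action, $M\geq1$, and $q>M$ a prime. Allow all rules of [1] and of Section 4 on concrete configurations, with two restrictions:

- in Merge, at most $M$ labels have the same image;
- in Uniqueness, $E$ stays guarded when $p$ is replaced by $1$.

Then $p^{(1)}\equiv(p;\dots;p)^{(1)}$, with $q$ copies of $p$, is not derivable.

*Proof.* Fix an atom, to be read at every step. Run a configuration as a deterministic machine whose states are pairs of a position in its text and a valuation. The action $p$ is counted and the run continues. Any other action stops the run.

We give each run a *summary*. If it performs $p$ only $n$ times, the summary is $n$ together with the final result or action, using $\bot$ for an infinite run. Otherwise the run ends in a cycle of machine states that contains $m>0$ executions of $p$. The summary then records only whether $q$ divides $m$. We use the following observation.

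(∗) If a position is visited infinitely often, then $m$ is the number of executions of $p$ between two successive visits with the same valuation, late in the run.

We show by induction on derivations that both sides have the same summary from every valuation.

*Axioms with the same environment on both sides.* The two sides run copies of the same subexpressions and perform $p$ equally often. Then they stop alike, or stay forever in copies of one subexpression, or reach the same label with the same valuation. For Sink, the valuations inside $e$ differ only in variables that are constant and unread, so the cycles agree. For Loop and the loop unfolding axiom of [1], both sides may also make the same infinite sequence of iterations, and then (∗) applies. Drop does not affect runs.

*Congruence, Weaken and Replace.* Cut the runs where control passes between operands, returns to the loop head, or jumps to the label being added or replaced. Corresponding segments have the same summary, either by a premise or because they run the same text. With finitely many segments, the total summaries agree. With infinitely many, apply (∗) at the loop head or at that label. The rules of [1] for $g;(-)$, $g\lhd(-)$ and loops may also change the environment, given the premise that the shared subexpression equals itself across the two environments. If that subexpression jumps, this premise covers the rest of the run.

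*L11, C6 and Spin.* Each rule singles out the states satisfying $c\wedge b$, $\neg b$ or $b$ respectively, at the loop head or label. By the premise or side condition, from such a state the run performs no $p$, and either fails, diverges, or returns to such a state. So from there both sides have the summary $(0,\bot)$. From all other states they run the same code.

*Merge, including renaming.* The map $h$ carries one run onto the other step by step, and at most $M$ machine states have the same image. One cycle therefore winds $r\le M$ times around the other, and the counts differ by the factor $r$. Since $q$ is a prime greater than $r$, divisibility by $q$ is unaffected.

*Uniqueness.* By the restriction, the run of $E(\ell)$ never reaches a bound label. It thus has the same summary in $E$ and in $F$. By the premise, $\mathtt{goto}\ \ell$ has the same summary in both environments for every bound $\ell$. Hence so does every expression.

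The two loops in the statement have $m=1$ and $m=q$, so their summaries differ. ∎

With $M=1$ and $q=2$, we see that no derivation of $p^{(1)}\equiv(p;p)^{(1)}$ in [1] remains a derivation when $p$ is replaced by $1$. The theorem also shows that no bound can be placed on the number of labels that Merge identifies.

### 7.2 Hypotheses

A *conditional schema* has finitely many equations as hypotheses and one as its conclusion. It is valid if every instantiation that makes the hypotheses bisimilar also makes the conclusion bisimilar.

**Theorem 7.2.** If $|I|\geq2$, the valid conditional schemas are not recursively enumerable. Hence no sound effective calculus is complete for them.

*Proof.* Gurevich and Lewis [12] proved that the implications between semigroup equations that hold in all semigroups are recursively inseparable from those that fail in some finite semigroup. Read such an implication as a conditional schema, with actions as variables and $;$ as multiplication.

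Concrete expressions modulo bisimilarity form a semigroup under $;$. So an implication that holds in all semigroups is valid.

Suppose an implication fails in a finite semigroup $S$. Encode the elements of $S^1$, which is $S$ with an identity adjoined, as valuations of fresh indicators. For $s\in S$, let $e_s$ replace the code of each $m$ by the code of $ms$, and fail on other valuations. Then $e_s;e_t\sim e_{st}$, and $e_s\sim e_t$ only if $s=t$. The counterexample in $S$ thus gives an instantiation that refutes the schema.

Validity therefore separates the two sets and is undecidable. Invalidity is recursively enumerable, by enumerating instantiations and deciding bisimilarity. So validity is not recursively enumerable. ∎

## 8 Related Work

***Kleene Algebra with Tests.*** The closest work is [1], from which we take the language, the two-environment judgments, the inherited rules and the shape of the normal form. Our calculus is not a subsystem of theirs, since it exchanges conditional rules for new axioms. The decision procedures in [2, 3] compare concrete programs under trace equivalence. Kozen [14] encodes non-local control flow in KAT, and KAT+B! [15] adds mutable tests; both use nondeterminism and trace semantics. The questions of removing uniqueness and guardedness were raised for GKAT in [4, 5]. Our answer relies on `goto` and does not settle them for GKAT itself.

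***Flowcharts and Iteration Theories.*** Equational calculi for flowcharts go back to Ianov [18], whose operators declare which tests they may change. Completeness by merging bisimilar systems of equations is due to Ésik [7]; see also [8] and the term graph calculus of Ariola and Klop [9]. Our final merging step is an instance of that method. What we add is a treatment of hidden indicator state and structured exits around typed fragments, through the lowering axioms, Sink and the normal form. Giving metavariables explicit arguments follows Klop [19].

***Control-Flow Verification.*** Parameterized equivalence checking [16] and abstract execution [17] verify transformations that contain placeholders. The latter also describes placeholders by their read sets, write sets and abrupt exits. These methods handle richer data, for which equivalence is undecidable. For the propositional setting with finite indicators, Theorem 5.5 gives both completeness and decidability.

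## 9 Conclusion and Future Work

We have shown that every valid CF-GKAT schema with fresh, read-only and read-write indicators has a single equational derivation that covers all its instances. Validity can be checked on one generic instance. Uniqueness and guardedness are not needed, although Merge must range over unboundedly many labels.

Two extensions remain open. Our types cannot describe a fragment that may assign an indicator but may not test it. We have also treated only bisimilarity, and not the trace equivalence of [2].
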